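# How Far Does Consistent Distinguishability Extend to Mean NDCG?

Claude

*Autonomous unpublished manuscript*

## Abstract

NDCG is reported as an average over queries, but the consistent distinguishability theorem of Wang et al. concerns a single query. We study how far that theorem extends to the average. We first show that, for Hölder continuous relevance curves, normalization prevents queries with different fractions of relevant items from cancelling each other. Mean NDCG then settles on one of the two ranking functions. We next find the exact continuity needed for this. A modulus of continuity $\omega$ suffices if and only if $\liminf_{s\to0}\omega(s)\log^N(1/s)=0$ for every $N$. For every other modulus we construct two queries on which the expected verdict reverses infinitely often as the lists grow, with the largest possible amplitude up to logarithmic factors. For long-tailed query distributions we construct infinitely differentiable curves whose verdict oscillates periodically in the logarithm of the list length. Neither phenomenon is possible for one query, or for unnormalized DCG. Finally, with graded labels the guarantee holds for finitely many queries but fails for a continuum.

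## 1 Introduction

Normalized Discounted Cumulative Gain (NDCG) [4] is a standard tool for choosing between ranking functions. Wang et al. [9] gave a theoretical reason to trust the choice. With the logarithmic discount, the NDCG of every ranking function tends to 1 as the number $n$ of items grows. Nevertheless, if two functions have different Hölder continuous relevance curves, one of them wins at all large $n$ with overwhelming probability. They called this *consistent distinguishability*. Their proof expands the gap in powers of $1/\log n$ and shows that some coefficient is nonzero.

That theorem treats one query, where normalization has no effect on the winner. In an evaluation, each query is divided by its own ideal score and the results are averaged. Normalization then matters. The closest earlier work on this point is by Jeunen, Potapov and Ustimenko [5], who show with a two-query example of fixed size that mean NDCG and mean DCG can prefer different systems. Meivar and Avidan [7] study how query-averaged accuracy decays with corpus size when query difficulty follows a power law. To our knowledge, the following questions have not been answered.

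- Can gains on some queries cancel losses on others to every order in $1/\log n$?
- Can mean NDCG keep changing its preference between two fixed ranking functions?
- Which assumptions on the curves, the queries and the labels rule this out?

### 1.1 Our Results

Call the fraction of relevant items of a query its *prevalence*. Queries with equal prevalence can cancel, for instance by exchanging the roles of the two functions. Theorem 1 shows that under a continuity condition and a tail condition there is no other cancellation. On finitely many queries with distinct prevalences, mean NDCG therefore distinguishes two functions whose Hölder curves differ on even one query.

Three examples show where this extension stops.

- **Continuity.** For every modulus not covered by Theorem 1, and any two distinct prevalences, the expected gap can change sign infinitely often with amplitude $n^{-1}/\mathrm{polylog}\,n$ (Theorem 2). The continuity condition is thus exact, and the exponent $-1$ is optimal.
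- **Queries with few relevant items.** Under a power-law prevalence distribution, smooth curves can give a gap that oscillates with amplitude $n^{-\beta}/\log^3n$, for arbitrarily small $\beta>0$ (Theorem 3).
- **Grades.** With three grades and a continuum of queries, the verdict can be asymptotically a fair coin, although the curves are smooth and relevant items are plentiful (Theorem 4).

The examples are finely tuned, as they must be, since each satisfies infinitely many linear equations. Like [9], we are concerned with guarantees that hold for every pair.

We start from the logarithmic moments of [9]. The main additional tool is the calculus of factorially divergent series of Bender [1] and Borinsky [2], an elementary form of Écalle's alien derivative. The series of the ideal DCG diverges factorially, and this turns one cancellation identity into infinitely many.

Section 2 gives the definitions and Section 3 states the theorems. The proofs are in Appendices A–F.

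## 2 Preliminaries

Let $Q$ be a random query. Each query $q$ has a distribution $P_q$ of pairs $(X,Y)$, where $X$ is an item and $Y$ is a label in a finite set $\mathcal Y\subset[0,1]$. Until Section 3.4, $\mathcal Y=\{0,1\}$. The prevalence is $p_q=\mathbb E_qY>0$. A list for $q$ consists of $n$ independent draws from $P_q$. A ranking function $f$ sorts the list by decreasing score $f(X)$. Scores have no atoms, and all objects are measurable in $q$.

**Definition 1.** Let $D(r)=1/\log(1+r)$, and let $y_{(r)}$ be the label that $f$ places at rank $r$. Then $\mathrm{DCG}(f)=\sum_{r\le n}y_{(r)}D(r)$. IDCG is the maximum of this sum over all orderings, and $\mathrm{NDCG}=\mathrm{DCG}/\mathrm{IDCG}$, with $0/0=0$.

**Definition 2.** The *position* of an item $x$ is $P_q[f(X)\ge f(x)]$. The position $U$ of a random item is uniform on $[0,1]$, with 0 at the top. The *relevance curve* of $f$ is $y^f_q(s)=\mathbb E_q[Y\mid U=s]$.

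For two functions $f_0,f_1$ put $\Delta_q=y_q^{f_0}-y_q^{f_1}$, so that $\int_0^1\Delta_q=0$. The expected gaps are
$$\Gamma_q(n)=\mathbb E_q[\mathrm{NDCG}(f_0)-\mathrm{NDCG}(f_1)],\qquad \Gamma(n)=\mathbb E\,\Gamma_Q(n).$$

We consider two test designs. In the *fixed* design, $Q$ has finite support, and we draw one list per query and weight it by $\Pr[Q=q]$. In the *sampled* design, we average over $M_n\ge n^\eta$ independent queries with independent lists, for some $\eta>0$. Let $Z_n\in[-1,1]$ be the observed difference in mean NDCG. In both designs $\mathbb EZ_n=\Gamma(n)$. Samples for different $n$ may be coupled arbitrarily.

**Definition 3.** The pair $f_0,f_1$ is *consistently distinguishable by mean NDCG* if, for some sign $\sigma$, the probability that $\sigma Z_n\le0$ for some $n\ge N$ decays faster than every power of $1/N$.

For the fixed design with one query this is Definition 3 of [9].

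A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$. A curve $y$ has modulus $\omega$ if $|y(s)-y(s')|\le\omega(|s-s'|)$ for distinct $s,s'\in[0,1]$.

To build an example it is enough to specify two conditional laws of $Y$ given a uniform position, with the same marginal for $Y$. Indeed, draw $Y$, draw positions $U_0,U_1$ independently given $Y$ by Bayes' rule, and take $X=(U_0,U_1)$ and $f_i(X)=-U_i$.

Throughout, $t=\log n$, and $\tilde O$ hides a fixed power of $t$. We write $F(l)=\sum_{r\le l}D(r)$ and $\mathrm{li}(\nu)=\mathrm{Ei}(\log\nu)$, where $\mathrm{Ei}(w)=\mathrm{p.v.}\int_{-\infty}^we^v\,dv/v$.

## 3 Main Results

### 3.1 Queries with Different Prevalences Do Not Cancel

We use one condition on the modulus and one on the tail of the prevalence:
$$\liminf_{s\to0}\ \omega(s)\log^N(1/s)=0\quad\text{for every }N,\tag{M}$$
$$\mathbb E\exp\big(c/\sqrt{p_Q}\big)<\infty\quad\text{for some }c>0.\tag{T}$$
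Every Hölder modulus satisfies (M), and every finite query set satisfies (T).

**Theorem 1.** *Assume (T).*

*(a) Either $\Gamma(n)=\tilde O(1/n)$, or $\Gamma(n)\sim a/\log^Kn$ for some $a\ne0$ and integer $K\ge1$. In the second case $f_0,f_1$ are consistently distinguishable by mean NDCG, in either design.*

*(b) Suppose all curves have a common modulus satisfying (M). Then the second case holds if and only if, with positive probability, $\mathbb E[\Delta_Q\mid p_Q]$ is not zero almost everywhere. If $p_Q$ is constant, this equivalence needs no continuity assumption.*

We prove this in Appendix A.

The last sentence shows that the Hölder assumption in Theorem 2 of [9] can be dropped for one query. Unnormalized DCG is equally simple. For any query distribution, its expected gap is either identically zero or eventually of one strict sign (see (2) below). The reversals in the next two theorems are therefore caused by normalization.

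### 3.2 Two Queries Suffice for Endless Reversals

**Theorem 2.** *Let $\omega$ be any modulus that violates (M). Let $Q$ take two values, with any positive probabilities and any distinct prevalences in $(0,1)$. There are distributions $P_q$ and ranking functions $f_0,f_1$, whose curves have modulus $\omega$, and a constant $C$, such that each of*
$$\Gamma(n)\ge\frac1{n\log^Cn}\qquad\text{and}\qquad\Gamma(n)\le-\frac1{n\log^Cn}$$
*holds for infinitely many $n$.*

The construction is in Appendix D.

The curves differ on at least one query, since otherwise $\Gamma=0$. Yet the pair is not consistently distinguishable, because $\Pr[Z_n>0]\ge\Gamma(n)$ and $\Pr[Z_n<0]\ge-\Gamma(n)$. Hence **(M) is necessary and sufficient** for the guarantee of Theorem 1. By Theorem 1(a), the amplitude is optimal up to logarithmic factors.

More test lists do not help. With $M_n=n^3$, Hoeffding's inequality and the Borel–Cantelli lemma show that the observed winner almost surely changes infinitely often.

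### 3.3 Long-Tailed Query Distributions

Without (T), smooth curves no longer suffice, and the reversals can be much larger.

**Theorem 3.** *Let $0<\gamma<\beta<1$. There is an instance with $\Pr[p_Q\le\epsilon]=\epsilon^\gamma$ for $0<\epsilon\le1$, in which distinct queries have distinct prevalences, all curves are infinitely differentiable with each derivative bounded uniformly in $q$, and*
$$\Gamma(n)=\frac{a}{n^\beta\log^3n}\big(\cos(\xi\log n-b)+o(1)\big)$$
*for some $a,\xi>0$ and real $b$.*

The construction is in Appendix E.

As before, the pair is not consistently distinguishable. If $\beta<1/2$, then $M_n=n$ queries already give infinitely many observed reversals almost surely. We do not know the exact tail condition: the range between these power laws and (T) remains open.

### 3.4 Graded Labels

Rescaling the labels of one query does not change its NDCG, so we assume $P_q[Y=1]>0$ for every $q$. The whole label distribution now plays the role of the prevalence.

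**Theorem 4.** *(a) Let $Q$ have finite support with pairwise distinct label distributions, and let the curves have a modulus satisfying (M). If $\Delta_q\neq0$ for some $q$, then $\Gamma(n)\sim a/\log^Kn$ for some $a\ne0$ and $K\geq1$, and $f_0,f_1$ are consistently distinguishable by mean NDCG.*

*(b) For $\mathcal Y=\{0,\frac12,1\}$ there is an instance with pairwise distinct label distributions, $p_q\ge e^{-4}$, uniformly Lipschitz and infinitely differentiable curves, and $\Pr[\Delta_Q\ne0]>0$, for which $\Gamma(n)=\tilde O(1/n)$. With $M_n=n$, each sign of $Z_n$ has probability tending to $1/2$.*

We prove this in Appendix F. By Theorem 1, three is the smallest number of grades for which (b) is possible with a lowest grade of zero.

## A Proof of Theorem 1: the Key Lemmas

For a bounded function $h$ on $[0,1]$ define the formal power series
$$\mathcal L[h](x)=\sum_{k\ge0}x^k\int_0^1h(s)\log^k(1/s)\,ds .$$
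The map $\mathcal L$ is injective up to null sets [9, Claim 7]. Indeed, these integrals determine the Taylor series of the Fourier transform of $h(e^{-u})e^{-u}\mathbf 1_{u>0}$, which is analytic in a strip.

For a series $V=\sum v_kx^k$ write
$$\|V\|=\sup_k\frac{|v_k|}{k!},\qquad V\langle t\rangle=\sum_{k\le t}v_kt^{-k}.$$
Then $\|\mathcal L[h]\|\le\sup|h|$. Let $\iota_q$ be the curve of the ideal ranking, which sorts by label and breaks ties at random. For binary labels, $\iota_q=\mathbf 1_{[0,p_q]}$. Put
$$A_q=\mathcal L[\Delta_q],\qquad B_q=\mathcal L[\iota_q],\qquad\Phi_q=A_q/B_q .$$
The constant terms of $A_q$ and $B_q$ are $0$ and $p_q$. Expectations of series are taken coefficientwise.

The following lemmas allow graded labels. They are proved in Appendix B.

**Lemma 1.** *The norms $\|1/B_q\|$ and $\|\Phi_q\|$ are uniformly bounded when $p_q$ is bounded away from zero. For binary labels both are $O(p_q^{-3})$.*

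**Lemma 2.** *With absolute implied constants,*
$$\Gamma_q(n)=\Phi_q\langle t\rangle+\tilde O\Big(\frac{1+\|\Phi_q\|}{np_q^2}\Big).$$
*For fixed $q$, the NDCG difference on one list is within $\tilde O(n^{-1/4})$ of $\Gamma_q(n)$, except with probability $O(e^{-c\sqrt n})$.*

**Lemma 3.** *Suppose the curves have a common modulus satisfying (M). Suppose also that $Q$ has finite support, or that labels are binary and (T) holds. Let $\tilde A_q=A_q-\Delta_q(0)B_q$. If $\mathbb E\Phi_Q=0$, then*
$$\mathbb E\big[\tilde A_Q/B_Q^{\,j}\big]=0\qquad\text{for every }j\ge2.$$

**Proof of Theorem 1.** (a) Under (T) all moments of $1/p_Q$ are finite. Lemmas 1 and 2 give $\|\mathbb E\Phi_Q\|<\infty$ and
$$\Gamma(n)=(\mathbb E\Phi_Q)\langle t\rangle+\tilde O(1/n).$$
If $\mathbb E\Phi_Q=0$, we are in the first case. Otherwise let $ax^K$ be its first nonzero term. The numbers $k!/t^k$ are nonincreasing for $k\le t$, so
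$$\sum_{K<k\le t}\frac{k!}{t^k}\le\frac{(K+1)!}{t^{K+1}}+t\,\frac{(K+2)!}{t^{K+2}}.$$
Thus $\Gamma(n)\sim at^{-K}$. The probability that $aZ_n\le0$ is $O(e^{-c\sqrt n})$ in the fixed design by Lemma 2. In the sampled design it is at most $\exp(-M_n\Gamma(n)^2/2)$ for large $n$, by Hoeffding's inequality. Summing over $n\ge N$ proves (a).

(b) The series $B_Q$ is a function of $p_Q$. Hence $\mathbb E[\Delta_Q\mid p_Q]=0$ implies $\mathbb E\Phi_Q=0$. If $p_Q$ is constant, the converse follows from the injectivity of $\mathcal L$.

In general, suppose $\mathbb E\Phi_Q=0$ and write $\mathbb E[\tilde A_Q\mid p_Q]=\sum_kh_k(p_Q)x^k$. Each $h_k$ is bounded. Suppose that $h_k$ is the first coefficient that is not almost surely zero. The coefficient of $x^k$ in Lemma 3 gives $\mathbb E[h_k(p_Q)p_Q^{-j}]=0$ for all $j\ge2$.

Condition (T) is Hardy's condition [3] for this moment problem, and we use the usual argument. The function
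$$z\mapsto\mathbb E\big[h_k(p_Q)\,p_Q^{-2}\cos(z/\sqrt{p_Q})\big]$$
is analytic for $|\mathrm{Im}\,z|<c$ and has zero Taylor series. By uniqueness of the Fourier transform, $h_k(p_Q)=0$ almost surely, a contradiction.

So $\mathbb E[\tilde A_Q\mid p_Q]=0$. Its constant term is $-p_Q\mathbb E[\Delta_Q(0)\mid p_Q]$, which must vanish. Therefore $\mathbb E[A_Q\mid p_Q]=0$, and so $\mathbb E[\Delta_Q\mid p_Q]=0$. ∎

The examples need a sharper estimate than Lemma 2. Put $m_n(p)=\mathbb E[1/F(1+\mathrm{Bin}(n-2,p))]$ and
$$G_n(h)=n\int_0^1h(s)\,\mathbb E D\big(1+\mathrm{Bin}(n-1,s)\big)\,ds.$$
An item at position $s$ has rank $1+\mathrm{Bin}(n-1,s)$, so $G_n(y^f_q)$ is exactly the expected DCG of $f$.

**Lemma 4.** *Let the labels be binary and the two curves be $p\pm\Delta/2$. Then, uniformly in $p$ and $\Delta$,*
$$\Gamma_q(n)=G_n(\Delta)\,m_n(p)+\tilde O(n^{-2}).$$

## B Proofs of the Key Lemmas

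We use two claims, proved in Appendix C. We drop the index $q$ where possible.

**Claim 1.** *Let $\nu=ns$ and $w=\log\nu$. In (i) and (ii), assume $\nu\ge e$.*

*(i) If $R\sim\mathrm{Bin}(n-1,s)$, then*
$$\nu\Big(\mathbb ED(1+R)-\frac1w\Big)=-\frac1{w^2}+(1-s)\Big(\frac1{w^3}-\frac1{2w^2}\Big)+O(\nu^{-1/2}).$$
*In particular, the left side is $O(1)$.*

*(ii) If $R\sim\mathrm{Bin}(n-2,s)$ or $R\sim\mathrm{Poi}(\nu)$, then $\mathbb E[1/F(1+R)]=1/\mathrm{li}(\nu)+O(w^2/\nu^2)$.*

*(iii) For positive integers $m,j$, we have $\mathbb E(1+\mathrm{Bin}(m,s))^{-j}\le j!/(ms)^j$.*

**Claim 2.** *For $N\ge0$ and $k\ge2N$, we have $\sum_{m=N}^{k-N}m!(k-m)!\le C_N(k-N)!$.*

Claim 2 shows that $\|VW\|\le C_0\|V\|\|W\|$, and more precisely that
$$[x^k]VW=\sum_{m<N}(v_mw_{k-m}+w_mv_{k-m})+O_N\big(\|V\|\|W\|(k-N)!\big).\tag{1}$$

**Proof of Lemma 1.** It suffices to bound $1/B=\sum v_kx^k$. Put $\hat v_k=|v_k|/k!$. The identity $B\cdot(1/B)=1$ and Claim 2 with $N=1$ give
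$$p\,\hat v_k\le\frac1p+\frac{C_1}k\max_{i<k}\hat v_i\qquad(k\ge1).$$
If $p\ge p_0$, the terms with $k<2C_1/p_0$ are bounded in terms of $p_0$. Later terms satisfy $\hat v_k\le p_0^{-2}+\frac12\max_{i<k}\hat v_i$. This proves the first assertion.

For binary labels let $\ell=\log(1/p)$ and $\mathcal E(x)=\sum k!x^k$. The $k$th coefficient of $B$ is $p\int_0^\infty(\ell+v)^ke^{-v}dv$, so
$$B(x)=\frac p{1-\ell x}\,\mathcal E\Big(\frac x{1-\ell x}\Big).$$
Substituting $x/(1-\ell x)$ for $x$ multiplies the norm of a series by at most $e^\ell$, because $\sum_i i!\binom{k-1}{i-1}\ell^{k-i}\le k!e^\ell$. The first assertion gives $\|1/\mathcal E\|<\infty$. Hence $\|1/B\|=O((1+\ell)p^{-2})=O(p^{-3})$. ∎

**Proof of Lemma 2.** Let $|h|\le1$. By Claim 1(i),
$$G_n(h)=n\int_0^{t-1}\frac{h(e^{-u})e^{-u}}{t-u}\,du+O(t).$$
Put $m=\lfloor t\rfloor$ and use
$$\frac1{t-u}=\frac1t\sum_{k\le m}(u/t)^k+\frac{(u/t)^{m+1}}{t-u}.$$
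By Stirling's formula, $\int_0^\infty(u/t)^{m+1}e^{-u}du=\tilde O(1/n)$. This bounds the remainder. It also lets us extend the other integrals to infinity, since $(u/t)^k\le1+(u/t)^{m+1}$. Thus
$$G_n(h)=\frac nt\,\mathcal L[h]\langle t\rangle+\tilde O(1).\tag{2}$$

Next, $B\langle t\rangle\Phi\langle t\rangle-A\langle t\rangle$ is a sum over $i,j\le m$ with $i+j>m$. Each term is at most $\|\Phi\|$ times
$$\frac{i!\,j!}{t^{i+j}}\le\frac{i!\,(m-i)!}{t^m}\le\frac{m!}{t^m}=\tilde O(1/n).$$
Also $|\Phi\langle t\rangle|\le(m+1)\|\Phi\|$. With (2) we obtain
$$G_n(\Delta)=\Phi\langle t\rangle\,G_n(\iota)+\tilde O(1+\|\Phi\|).\tag{3}$$

Let $W$ be the DCG difference and $I$ the IDCG. Then $|W|\le I$, $\mathbb EW=G_n(\Delta)$, and $\mu:=\mathbb EI=G_n(\iota)\ge npD(n)$. Deleting one item changes any DCG by at most $D(1)$, because the lost term and the total gain of the items below it both lie in $[0,D(1)]$. So $W$ and $I$ have bounded differences, and their variances are $O(n)$ by the Efron–Stein inequality. The identity
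$$\frac WI-\frac W\mu=\frac{W(\mu-I)}{\mu^2}+\frac WI\cdot\frac{(\mu-I)^2}{\mu^2}$$
gives $|\mathbb E[W/I]-\mathbb EW/\mu|\le(|\mathrm{Cov}(W,I)|+\mathrm{Var}\,I)/\mu^2=O(n/\mu^2)$. Together with (3), this proves the first assertion.

By McDiarmid's inequality, $W$ and $I$ are within $n^{3/4}$ of their means except with probability $O(e^{-c\sqrt n})$. This proves the second. ∎

**Proof of Lemma 3.** We adapt the asymptotic derivation of [1, 2], so that it works along a subsequence and uniformly in $q$.

By (M), choose $t_i\to\infty$ with $\omega(e^{-t_i})\le t_i^{-i}$, and put $k_i=\lceil2t_i\rceil$. Call a quantity *tame* if its absolute value is at most $Cp_q^{-C}$ with $C$ independent of $q$. Tame quantities are integrable. If $Q$ has finite support, every constant depending on $q$ is tame.

Let $V_q$ be a family of series with tame norm. We say that it has *derivative* $\partial V_q=\sum v'_mx^m$ if each $v'_m$ is tame and, for all fixed integers $N,h\ge0$,
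$$v_k=\sum_{m<N}v'_m\,(k-m)!+O\big((k-N)!\big)\qquad\text{for }k=k_i-h,\ i\ge i_0(N,h),\tag{4}$$
with a tame implied constant. We need four properties.

*First, $\partial A=\Delta(0)$ and $\partial B=1$.* The $k$th coefficient of $A$, divided by $k!$, is $\mathbb E\Delta(e^{-S})$ with $S\sim\mathrm{Gamma}(k+1)$. We have $\Pr[S\le v]\le e^v2^{-k-1}$. So this ratio differs from $\Delta(0)$ by at most $2t_i^{-i}+2^h(e/4)^{t_i}$, which is $O(k^{-N})$ for every $N$. The corresponding ratio for $B$ differs from 1 by at most $2^{-k}/P_q[Y=1]$.

*Second, $\partial(VW)=V\partial W+W\partial V$.* In (1), expand $v_{k-m}$ and $w_{k-m}$ by (4) to order $N-m$.

*Third, $V=1/B$ has derivative $-V^2$.* We prove (4) by induction on $N$, for all $h$ at once. The case $N=0$ is Lemma 1. From $BV=1$ and (1),
$$p\,v_k=-\sum_{0<m<N}b_mv_{k-m}-\sum_{m<N}v_mb_{k-m}+O((k-N)!).$$
Apply the induction hypothesis to the first sum and $\partial B=1$ to the second. The coefficient of $(k-m)!$ on the right becomes $[x^m]\big((B-p)V^2-V\big)=-p\,[x^m]V^2$, as required.

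*Fourth, $\mathbb EV_Q=0$ implies $\mathbb E\,\partial V_Q=0$.* Take expectations in (4). A first nonzero $\mathbb Ev'_m$ would dominate all the other terms as $i\to\infty$.

The first three properties give $\partial\tilde A=0$ and
$$\partial\Phi=-\tilde A/B^2,\qquad\partial\big(\tilde A/B^j\big)=-j\tilde A/B^{j+1}.$$
The lemma follows by applying the fourth repeatedly. ∎

**Proof of Lemma 4.** Let $(R_m,L_m)$ be the sum of $m$ independent pairs of bits. In each pair the bits have means $s$ and $p$, and both equal 1 with probability $a$. They record whether an item lies above position $s$ and whether it is relevant. Put $d(r)=D(r+1)-D(r+2)$ and $\phi(l)=1/F(l+1)$. Define the polynomials
$$J(s,a)=\mathbb E[D(1+R_{n-1})\phi(L_{n-1})],\qquad J_1(s,a)=\mathbb E[d(R_{n-2})\phi(L_{n-2})].$$
Differentiating the four cell probabilities $a,\ s-a,\ p-a,\ 1-s-p+a$ gives
$$\partial_sJ=-(n-1)J_1,\qquad\partial_a^2J_1=(n-2)(n-3)\,\mathbb E[\nabla^2d(R_{n-4})\,\nabla^2\phi(L_{n-4})],$$
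where $\nabla$ is the forward difference.

Let $\alpha(s)=\int_0^s\Delta$ and $a_\pm(s)=ps\pm\alpha(s)/2$. The two expected NDCG values are $n\int_0^1J(s,a_\pm(s))\,a_\pm'(s)\,ds$. The paths $a_\pm$ have the same endpoints, so Green's theorem gives
$$\Gamma_q(n)=n(n-1)\int_0^1\int_{a_-(s)}^{a_+(s)}J_1(s,a)\,da\,ds .$$
Apply the midpoint rule to the inner integral. At $a=ps$ the two counts are independent, so the main term is
$$n(n-1)\,m_n(p)\int_0^1\alpha(s)\,\mathbb Ed(\mathrm{Bin}(n-2,s))\,ds=m_n(p)G_n(\Delta),$$
by integration by parts.

For the error, we have $\nabla^2d(r)=O((1+r)^{-3})$ and $\nabla^2\phi(l)=O((1+l)^{-3}\log(2+l))$. Cauchy–Schwarz and Claim 1(iii) give $\partial_a^2J_1=\tilde O(n^2(ns)^{-3}(np)^{-3})$. The curves are nonnegative, so $|\alpha(s)|\le2ps$. The total error is therefore at most $n^2\int_0^1|\alpha|^3\sup_a|\partial_a^2J_1|\,ds=\tilde O(n^{-2})$. ∎

## C Proofs of the Technical Claims

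**Proof of Claim 1.** In (i) and (ii) we may assume that $\nu$ is large. The event $|R-\nu|>\nu/2$ contributes an exponentially small amount to all expectations below.

For (i), $1+R-\nu$ has mean $1-s$, second moment $\nu(1-s)+O(1)$, and third absolute moment $O(\nu^{3/2})$. Apply Taylor's formula with
$$D(\nu)=\frac1w-\frac1{\nu w^2}+O(\nu^{-2}),\quad D'(\nu)=-\frac1{\nu w^2}+O(\nu^{-2}),\quad D''(\nu)=\frac{w+2}{\nu^2w^3}+O(\nu^{-3}),$$
and $D'''=O(\nu^{-3})$ on $[\nu/2,2\nu]$.

For (ii), $F(1+l)=\mathrm{li}(l)+O(1)$ for $l\ge2$. Hence $1/F(1+R)=1/\mathrm{li}(R)+O(w^2/\nu^2)$ when $|R-\nu|\le\nu/2$. In that range the first two derivatives of $1/\mathrm{li}$ are $O(w/\nu^2)$ and $O(w/\nu^3)$. Taylor's formula again applies.

For (iii), use $(1+R)^{-j}\le j!/((R+1)\cdots(R+j))$ and shift the index in the binomial sum. ∎

**Proof of Claim 2.** The end terms equal $N!(k-N)!$. There are at most $k-N$ other terms, each at most $(N+1)!(k-N-1)!$. ∎

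## D Proof of Theorem 2

Since (M) fails, there are $c>0$ and an integer $k\ge1$ with $\omega(s)\ge c\log^{-k}(e/s)$ on $(0,1]$. Put $N=k+4$. Let the queries $q=1,2$ have probabilities $\pi_q$ and prevalences $p_q=e^{-\ell_q}$.

For each large $\tau$ we build a perturbation whose main effects on the two queries cancel. Its remaining effect is noticeable at $n\approx e^\tau$ and fades at larger $n$. We then add such perturbations with alternating signs.

**Step 1: cancelling the main terms.** Write $Hr(u)=\mathrm{p.v.}\int r(v)\,dv/(u-v)$, and let
$$T_q(u)=\mathrm{p.v.}\int_{\ell_q}^\infty\frac{e^{-v}}{u-v}\,dv=e^{-u}\mathrm{Ei}(u-\ell_q).$$
Thus $nT_q(t)=\mathrm{li}(np_q)$. For $\rho\in C_c^\infty(\tau,\tau+1)$ define
$$r(u)=e^{-u}\rho(u),\qquad g_q(u)=\mathbf 1_{u>\ell_q}Hr(u)+\rho(u)T_q(u),\qquad h_q(e^{-u})=g_q(u).$$
The antisymmetry of $H$ gives $\int_0^1h_q=0$. For $t\ge\tau+3$ we have
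$$\mathrm{p.v.}\int_0^\infty\frac{g_q(u)e^{-u}}{t-u}\,du=T_q(t)\,Hr(t).\tag{5}$$
This is a case of the product formula for Hilbert transforms [8]. To verify it, integrate
$$\frac1{(u-v)(t-u)}+\frac1{(v-u)(t-v)}=\frac1{(t-u)(t-v)}$$
against $r(v)e^{-u}\mathbf 1_{u>\ell_q}$ over $|u-v|>\delta$, $|u-t|>\delta'$. Then let $\delta\to0$ and $\delta'\to0$, in that order.

Define
$$\kappa_n(u)=e^{t-u}\Big(\mathbb ED(1+\mathrm{Bin}(n-1,e^{-u}))-\frac1{t-u}\Big),\qquad\Lambda_\tau(n)=G_n(h_1)m_n(p_1)-G_n(h_2)m_n(p_2).$$
By (5), $G_n(h_q)=\mathrm{li}(np_q)Hr(t)+\mathrm{p.v.}\int g_q\kappa_n$. By Claim 1(ii), $m_n(p_q)=(1+O(t/n))/\mathrm{li}(np_q)$. The two terms $Hr(t)$ cancel, leaving
$$n\Lambda_\tau(n)=\sum_{q=1,2}(-1)^{q-1}\frac{1+O(t/n)}{T_q(t)}\ \mathrm{p.v.}\!\int_0^\infty g_q\kappa_n+O(t|Hr(t)|).\tag{6}$$

The kernel $\kappa_n(u)$ is $O(1)$ for $u\le t-1$, is $-1/(t-u)+O(1)$ for $|u-t|\le1$, and is $O(e^{t-u})$ for $u\ge t+1$. Hence, for $0\le u_0\le t-1$,
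$$\Big|\mathrm{p.v.}\int_{u_0}^\infty g\kappa_n\Big|\le C\Big(t\sup_{u\ge u_0}|g|+\sup_{|u-t|\le1}|g'|\Big).\tag{7}$$

**Step 2: choosing $\rho$.** For $0\le i<N$ and $q=1,2$, impose
$$\int r(u)u^i\,du=0,\qquad Hr(\ell_q)=0,\qquad\int_0^\infty g_q(u)u^i\,du=\int_0^\infty g_q(u)u^ie^{-u}\,du=0.\tag{8}$$
The first group makes $Hr(u)=O_\tau(u^{-N-1})$, so the other integrals converge. There are $5N+2$ linear conditions. Fix a normed subspace $\mathcal V\subset C_c^\infty(0,1)$ of dimension $5N+3$. For each large $\tau$ choose a unit vector $\bar\rho\in\mathcal V$ such that $\rho=\bar\rho(\cdot-\tau)$ satisfies (8).

Since $\mathcal V$ has finite dimension, we have, uniformly in $\tau$,
$$|Hr(u)|+|(Hr)'(u)|\le Ce^{-\tau}(1+|u-\tau|)^{-N-1}.\tag{9}$$
Also $T_q$ and $T_q'$ are $O(1/\tau)$ on the support of $\rho$, and $g_q$ is continuous at $\ell_q$. So $g_q$ is Lipschitz, and for $u\geq0$ with $u\ne\ell_q$,
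$$\tau^{-k}\big(|g_q(u)|+|g_q'(u)|\big)\le C\tau^{-1}(1+u)^{-k}.\tag{10}$$

**Step 3: the effect fades.** Fix $\tau$ and let $n\to\infty$. By (7) and (9), the range $u>t/2$ contributes $O_\tau(t^{-N})$ to the integrals in (6).

For $u\le t/2$, apply Claim 1(i) and expand the powers of $1/(t-u)$ in $u$. This writes $\kappa_n(u)$ as a combination of $u^i$ and $u^ie^{-u}$ for $i<N$, with coefficients $O(t^{-i-2})$ and error $O(u^Nt^{-N-2}+n^{-1/4})$. By (8) and (9), the integral of $g_q$ against $u^i$ or $u^ie^{-u}$ over $[0,t/2]$ is $O_\tau(t^{i-N})$. So this range also contributes $O_\tau(t^{-N})$. Since $1/T_q(t)=O(t)$,
$$n\Lambda_\tau(n)=O_\tau(t^{1-N})=O_\tau(t^{-k-3}).\tag{11}$$

**Step 4: the effect at $n\approx e^\tau$.** Let $t-\tau\in[3,4]$ and $\tau\to\infty$. By (7) and (9), the terms involving $Hr$ contribute $\tilde O(1/n)$ to (6). On the support of $\rho$, Poisson approximation gives $(t-u)\kappa_n(u)=\kappa(t-u)+O(1/n)$, where
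$$\kappa(w)=e^w\big(w\,\mathbb ED(1+\mathrm{Poi}(e^w))-1\big).$$
The asymptotic series of $\mathrm{Ei}$ gives $p_q/T_q(u)=u-\ell_q-1-1/u+O(u^{-2})$. Thus, on the support of $\rho$,
$$\frac{T_q(u)}{T_q(t)}=1+\frac{t-u}{u-\ell_q-1}+O(\tau^{-3}).$$
Subtracting the two queries in (6), we obtain, uniformly in $\bar\rho$,
$$\tau^2n\Lambda_\tau(n)=(\ell_1-\ell_2)\,(\bar\rho*\kappa)(t-\tau)+O(1/\tau).$$

The function $\kappa$ is entire, $\kappa(0)=-1$, and $e^{-w/2}\kappa(w)$ is integrable on $\mathbb R$. For the last fact, note that $\kappa(w)=O(w)$ as $w\to\infty$ by the Poisson limit of Claim 1(i). If $\bar\rho*\kappa$ vanished on $[3,4]$, it would vanish everywhere. After multiplying by $e^{-w/2}$ and taking Fourier transforms, a nonzero entire function times a nonzero continuous function would be zero. This is impossible.

So $\sup_{[3,4]}|\bar\rho*\kappa|$ is bounded below on the unit sphere of $\mathcal V$. These functions are uniformly Lipschitz on $[3,4]$, and the spacing of the numbers $\log n-\tau$ in this interval tends to zero. Hence there is $c_0>0$ such that every large $\tau$ has an integer $n(\tau)$ with
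$$\log n(\tau)-\tau\in[3,4],\qquad n(\tau)\,|\Lambda_\tau(n(\tau))|\ge c_0\tau^{-2}.\tag{12}$$

**Step 5: summing.** We choose $\tau_i\ge2^i$ inductively. Write $n_i=n(\tau_i)$ and $d_i=c_0\tau_i^{-k-2}/n_i$. Take $\tau_i$ so large that
$$\sum_{j<i}\tau_j^{-k}|\Lambda_{\tau_j}(n_i)|\le\frac{d_i}4,\qquad\tau_i^{-k}|\Lambda_{\tau_i}(n_j)|\le2^{-i}\frac{d_j}4\quad\text{for all }j<i.$$
The first is possible by (11), and the second by (10). Choose signs $\sigma_i$ so that $\sigma_i\Lambda_{\tau_i}(n_i)$ has sign $(-1)^i$. With $h_{q,i}$ the function built from $\tau_i$, set
$$\Delta_q=(-1)^{q-1}\frac\varepsilon{\pi_q}\sum_i\sigma_i\tau_i^{-k}h_{q,i},\qquad\Delta_q(0)=0,$$
and use the curves $p_q\pm\Delta_q/2$.

By (10), the series converges uniformly, $|\Delta_q(s)|\le C\varepsilon\log^{-k}(e/s)$, and $|\Delta_q'(s)|\le C\varepsilon/s$ almost everywhere. To compare $s$ and $s+\delta$, use the derivative bound if $s\ge\sqrt\delta$ and the size bound otherwise. This gives
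$$|\Delta_q(s+\delta)-\Delta_q(s)|\le C'\varepsilon\log^{-k}(e/\delta).$$
For small $\varepsilon$ the curves therefore lie in $[0,1]$, have mean $p_q$, and have modulus $\omega$. Finally, Lemma 4 and (12) give
$$(-1)^i\,\Gamma(n_i)\ge\varepsilon d_i/2-\tilde O(n_i^{-2}).$$
This proves the theorem with $C=k+3$. ∎

## E Proof of Theorem 3

The query is $\ell\sim\mathrm{Exp}(\gamma)$, with prevalence $p=e^{-\ell}$. Fix $\beta'\in(\beta,1)$. Define
$$\psi(w)=e^w\,\mathbb E\frac1{F(1+\mathrm{Poi}(e^w))},\qquad j(v)=\frac{e^v\,\mathbf 1_{v>0}}{\mathrm{Ei}(v)^2+\pi^2}.$$
Then $j(v)=O((1+v)^2e^{-v})$ for $v>0$. Martin and Kearney [6] found this density in their study of the reciprocal of $\sum k!x^k$. We derive the identity that we need.

**Step 1: the normalizer as a Hilbert transform.** Let $T(z)=\int_0^\infty e^{-v}dv/(z-v)$. The function $1/T$ maps the upper half-plane into itself. It extends continuously to $\mathbb R$, with value $e^w/(\mathrm{Ei}(w)-i\pi\mathbf 1_{w>0})$ at $w\neq0$ and value 0 at 0. Its imaginary part there is $\pi j(w)$. Also $1/T(z)=z-1+o(1)$ as $z\to-\infty$. The Nevanlinna representation of $1/T$ is therefore
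$$\frac1{T(z)}=z-1-\int\frac{j(v)}{z-v}\,dv .$$
By Claim 1(ii), $\psi(w)=e^w/\mathrm{Ei}(w)+O(w^2e^{-w})$ for $w\ge1$. For $w\le1$, both $\psi(w)$ and $1/T(w)$ are $O(1+|w|)$. Taking real parts gives, for all real $w\ne0$,
$$\psi(w)=w-1-Hj(w)+O(e^{-\beta'w}).\tag{13}$$

**Step 2: a combination that decays.** In this step and the next, $t$ is a real variable. Put
$$\Omega_0(t)=\int j(v)(t-2v)\psi(t-v)\,dv.$$
Truncated Hilbert transforms converge in $L^2$. Symmetrizing in $v,v'$ therefore gives
$$\int j(v)(t-2v)Hj(t-v)\,dv=\lim_{\delta\to0}\iint_{|t-v-v'|>\delta}j(v)j(v')\frac{t-2v}{t-v-v'}\,dv\,dv'=\Big(\int j\Big)^2 .$$
By (13), $\Omega_0(t)$ is a quadratic polynomial plus $O(te^{-\beta't})$ as $t\to\infty$. As $t\to-\infty$ it is $O(|t|e^t)$, since $\psi(w)=O(e^w)$.

Take a nonzero $\eta_0\in C_c^\infty(1,2)$ whose moments of orders $0,1,2$ vanish, and put $\Omega=\eta_0*\Omega_0$. Convolution removes the polynomial, so $\hat\Omega(z)=\int e^{zw}\Omega(w)\,dw$ converges absolutely and is analytic for $|\mathrm{Re}\,z|<\beta'$. For $-\beta'<z<0$,
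$$\hat\Omega=\hat\eta_0\,\big(\hat j\,\hat\psi'-\hat j'\hat\psi\big).$$
If $\hat\Omega$ were identically zero, $\hat\psi/\hat j$ would be constant on this interval. But $\hat\psi(z)\to\infty$ as $z\uparrow0$, while $\hat j$ stays bounded. So we can choose $\xi>0$ with $\hat\Omega(\beta+i\xi)\ne0$.

**Step 3: the curves.** Let $\sigma(v)=e^{-\beta v}\cos(\xi v)\mathbf 1_{v>0}$ and $j_1(v)=vj(v)$. Define
$$\theta_1=\sigma*\eta_0*j,\qquad\theta_0(\ell)=-\ell\,\theta_1(\ell)-(\sigma*\eta_0*j_1)(\ell).$$
Both vanish for $\ell<1$ and are $O((1+\ell)e^{-\beta\ell})$. Writing $t=\ell+(t-\ell)$, we find
$$\int(\theta_0(\ell)+t\theta_1(\ell))\,\psi(t-\ell)\,d\ell=(\sigma*\Omega)(t)=\mathrm{Re}\Big[e^{-(\beta+i\xi)t}\big(\hat\Omega(\beta+i\xi)+o(1)\big)\Big].\tag{14}$$

Fix $\chi\in C_c^\infty(0,\infty)$ with
$$\int\chi(u)e^{-u}du=\int u\chi(u)e^{-u}du=0,\qquad\int u^2\chi(u)e^{-u}du=1.\tag{15}$$
Use the curves $p\pm\Delta_\ell/2$, where
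$$\Delta_\ell(e^{-u})=\varepsilon\,p\,e^{\gamma\ell}\big(\theta_0(\ell)+u\theta_1(\ell)\big)\chi(u).$$
Since $\gamma<\beta$, a small $\varepsilon$ gives $|\Delta_\ell|\le p$. Also $\Delta_\ell=0$ unless $p\le1/e$. So the curves lie in $[0,1]$ and have mean $p$. They have the required smoothness because $\chi$ has compact support.

**Step 4: the gap.** Let $S(t)=\int\chi(u)e^{-u}du/(t-u)$. By (15), $S(t)\sim t^{-3}$ and $\int u\chi(u)e^{-u}du/(t-u)=tS(t)$. Claim 1(iii) and the bound $F(l)\ge lD(n)$ for $l\le n$ give $p\,m_n(p)=O(t/n)$. Lemma 4 and Claim 1(i) now yield
$$\Gamma(n)=\varepsilon\gamma S(t)\int(\theta_0(\ell)+t\theta_1(\ell))\,np\,m_n(p)\,d\ell+\tilde O(1/n).$$

Put $\nu=np$. The difference $np\,m_n(p)-\psi(t-\ell)$ is $\tilde O(1/\nu)$ for $\nu\ge n^{1/4}$, by Claim 1(ii). For smaller $\nu$ it is $O((\nu^2+\nu^3)/n)$, since $\mathrm{Bin}(n-2,p)$ and $\mathrm{Poi}(\nu)$ are at total variation distance $O(p+np^2)$. The weight in the integral is $O((t+\ell)n^{-\beta}\nu^\beta)$, and $|d\ell|=d\nu/\nu$. Replacing $np\,m_n(p)$ by $\psi(t-\ell)$ therefore costs $\tilde O(n^{-\beta-(1-\beta)/4})$. The theorem follows from (14). ∎

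## F Proof of Theorem 4

(a) By the proof of Theorem 1(a), it suffices to show that $\mathbb E\Phi_Q\ne0$. Otherwise, Lemma 3 gives
$$\sum_q\Pr[Q=q]\,\tilde A_qB_q^{-j}=0\qquad(j\ge2).$$
The ideal curves are distinct, so the series $B_q$ are distinct. The Vandermonde determinant of the $1/B_q$ is then nonzero in the integral domain $\mathbb R[[x]]$. Hence every $\tilde A_q$ is zero. Its constant term gives $\Delta_q(0)=0$, so $A_q=0$ and $\Delta_q=0$ for every $q$. This contradicts the hypothesis.

(b) Let $Q=(\ell_1,\ell_2)$ be uniform on $[3,4]\times[1,2]$, with $P_q[Y=1]=e^{-\ell_1}$ and $P_q[Y\ge\frac12]=e^{-\ell_2}$. The ideal curve is the average of the indicators of $[0,e^{-\ell_1}]$ and $[0,e^{-\ell_2}]$. Writing $\partial_i$ for $\partial/\partial\ell_i$, we get
$$\partial_iB=-\frac{e^{-\ell_i}}{2(1-\ell_ix)}.$$
Take a nonzero smooth function $\zeta$ supported inside the open square, and put $\Psi=(1-\ell_1x)(1-\ell_2x)\zeta$. Then
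$$\partial_1\Psi\,\partial_2B-\partial_2\Psi\,\partial_1B=\alpha_0(q)+\alpha_1(q)x$$
for smooth functions $\alpha_0,\alpha_1$. Here $2\alpha_0=e^{-\ell_1}\partial_2\zeta-e^{-\ell_2}\partial_1\zeta$. This is not identically zero, since it is the derivative of $\zeta$ along a vector field whose trajectories all leave the square.

With $\chi$ as in (15), set $\Delta_q(e^{-u})=\varepsilon(\alpha_0u+\alpha_1)\chi(u)$. For small $\varepsilon$, this difference is realized by giving label 1 conditional probability $e^{-\ell_1}\pm\Delta_q(s)/2$ and giving label $\frac12$ a constant conditional probability.

Let $V=x^2+\cdots$ be the series $\mathcal L[\chi(\log(1/\cdot))]$. Multiplying $\chi$ by $u$ turns this series into $V/x$. Hence
$$\Phi_q=\frac{\varepsilon V}x\cdot\frac{\alpha_0+\alpha_1x}B=\frac{\varepsilon V}x\left[\partial_1\Big(\frac{\Psi\,\partial_2B}B\Big)-\partial_2\Big(\frac{\Psi\,\partial_1B}B\Big)\right].$$
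Every coefficient integrates to zero over the square, so $\mathbb E\Phi_Q=0$. Lemmas 1 and 2 give $\Gamma(n)=\tilde O(1/n)$.

The same lemmas give $\Gamma_q(n)=\varepsilon\alpha_0(q)/(p_qt)+O(t^{-2})$, uniformly in $q$. The NDCG difference on one random query is therefore bounded, has mean $\tilde O(1/n)$, and has standard deviation at least $c/t$. For the average of $n$ independent copies, the mean is negligible compared with the standard deviation, and the Berry–Esseen error is $O(t/\sqrt n)$. So each sign of $Z_n$ has probability tending to $1/2$. ∎
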